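# A LINEAR DIFFERENTIAL INEQUALITY FOR WEAKLY CONTRACTIVE DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Alber proved strong convergence theorems for the system $x'=-\omega(t)(x-S(t)x)$, where $S(t)$ is a total asymptotically weakly contractive approximation of a mapping $S$ with a fixed point in a convex set. His proofs rest on several nonlinear differential inequalities. We obtain all these theorems from one short argument: cutting a segment into pieces of length $\varepsilon$ makes the contractivity estimate linear, and an integrating factor finishes the proof. We keep the conditions of [1] on the time-dependent parameters and, as there, assume that the trajectory exists. The space may be any real normed space. The contractivity function $\psi\ge0$ need only be positive at arbitrarily small positive arguments, and this cannot be omitted. No monotonicity, growth or root conditions are required.

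**Keywords.** Differential inequalities; Dynamical systems; Fixed points; Total asymptotically weakly contractive approximations.

**2020 Mathematics Subject Classification.** 37C25, 47H09, 47H10.

## 1. Introduction and Preliminaries

Throughout, $B$ is a real normed space, $\Omega\subseteq B$ is convex, $R^+=[0,\infty)$, and $S:\Omega\to\Omega$ has a fixed point $x^*$. Alber and Guerre-Delabriere [3] introduced the weakly contractive mappings, for which

$$\|Sx-Sy\|\le\|x-y\|-\psi(\|x-y\|)\quad\forall x,y\in\Omega$$

with a continuous, strictly increasing $\psi$ vanishing at zero. An asymptotic form of this condition was studied in [2]. In [1], the condition is imposed, up to vanishing errors, on a family of mappings that approximates $S$.

**Definition 1.1** (cf. [1, Definition 1.1]). Mappings $S(t):\Omega\to\Omega$, $t\ge t_0$, form a *total asymptotically weakly contractive approximation* of $S$ if, for all $x,y\in\Omega$ and $t\ge t_0$,

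$$\|S(t)x-Sx\|\le h(t)\eta(\|x\|)+g(t),\tag{1.1}$$

$$\|S(t)x-S(t)y\|\le(1+k(t))\|x-y\|-p(t)\psi(\|x-y\|)+l(t)\phi(\|x-y\|)+m(t).\tag{1.2}$$

Here $k,l,m,h,g$ are nonnegative and tend to $0$ as $t\to\infty$, the function $p$ is positive and bounded, and $\eta,\psi,\phi:R^+\to R^+$, with $\phi$ continuous.

The definition in [1] places further conditions on $\eta,\psi,\phi$, which we do not need. We consider the system

$$x'(t)=-\omega(t)\big(x(t)-S(t)x(t)\big),\quad t\ge t_0,\qquad 0<\omega(t)\le1.\tag{1.3}$$

A *trajectory* is a differentiable function $x:[t_0,\infty)\to\Omega$ satisfying (1.3). As in [1], its existence is assumed. The conditions on the parameters are

$$\int_{t_0}^\infty\omega(t)p(t)\,dt=\infty,\qquad\int_{t_0}^\infty\omega(t)k(t)\,dt<\infty,\tag{1.4}$$

where the integrands are measurable, and

$$\lim_{t\to\infty}\frac{l(t)+m(t)+h(t)+g(t)}{p(t)}=0.\tag{1.5}$$

The main result of [1] is that $x(t)\to x^*$ when $B$ is a uniformly convex Banach space and $\Omega$ is also closed. It comes in six versions (Theorems 5.1, 5.3, 5.4, 5.5, 5.7 and Corollary 5.8), with different restrictions on $\psi$, $\phi$, $k$ and $l$. Each is proved by applying (1.2) to the pair $x(t),x^*$. For $\lambda(t)=\|x(t)-x^*\|$ this gives a nonlinear inequality

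$$\lambda'\le\beta(t)\lambda-\alpha(t)\psi(\lambda)+\rho(t)\phi(\lambda)+\gamma(t),\tag{1.6}$$

and most of the work lies in showing that its solutions tend to zero. In [1, Lemmas 2.5, 2.7, 2.8, 2.12] the time axis is split into alternating intervals of two kinds. When $\rho\not\equiv0$, a second splitting supplies an a priori bound on $\lambda$.

For $\beta=\rho=0$, continuous coefficients and $C^1$ solutions, Hoang and Ramm [6, Theorem 2.11] have a shorter proof. It uses a change of time, an argument by contradiction with two cases, and an analysis of the limit of an eventually monotone solution. For the discrete analogue with $\rho=0$, Powell and Wiesnet [7, Lemmas 3.1, 3.4] show first that the sequence falls below $\varepsilon$, and then by induction that it stays small.

Our proof avoids (1.6). We apply (1.2) to short pieces of the segment $[x^*,x(t)]$, so that $\psi$ enters only through one number $\psi(\varepsilon)$, and $\phi$ only through its maximum on $[0,\varepsilon]$. The resulting differential inequality is linear and holds however large $\lambda$ is. It can therefore be integrated directly, with no case distinction and no a priori bound, for all six versions at once.

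Subdividing a segment is a classical device. It underlies the Corson–Klee lemma, by which uniformly continuous maps on convex sets are Lipschitz for large distances (see [4, Chapter 1]). For a single nonlinear contraction it was used by Boyd and Wong [5] in metrically convex spaces; see also Suzuki [8] for Meir–Keeler contractions on convex sets. What we add is the observation that it absorbs the error terms of (1.2), uniformly on $\Omega$, and so makes the theory of (1.6) unnecessary here. No result of the cited papers is used in the proof.

Section 2 records the linear inequality, and Section 3 proves the convergence theorem. We do not treat the separate results of [1, Section 6] on nonexpansive approximations.

## 2. A Linear Differential Inequality

The following is a form of Gronwall's lemma, proved with the usual integrating factor (compare [1, Lemmas 2.3, 2.4]).

**Lemma 2.1.** *Let $\lambda$ be locally absolutely continuous on $[T,\infty)$, let $\alpha,\beta\ge0$ be locally integrable, and let $b\ge0$. If*

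$$\lambda'\le\beta\lambda-\alpha(\lambda-b)\quad\text{almost everywhere},\tag{2.1}$$

*then, with $A(t)=\int_T^t\alpha(s)\,ds$ and $K(t)=\int_T^t\beta(s)\,ds$,*

$$\lambda(t)\le e^{K(t)}\big(b+\lambda(T)e^{-A(t)}\big),\quad t\ge T.\tag{2.2}$$

*Proof.* The function $W=e^{A-K}\lambda-be^{A}$ is locally absolutely continuous, and (2.1) gives $W'\le b\alpha e^{A}(e^{-K}-1)\le0$ almost everywhere. Hence $W(t)\le W(T)\le\lambda(T)$, which is (2.2). ∎

## 3. Dynamical Systems with Weakly Contractive Approximations

In this section $S(t)$ is as in Definition 1.1.

**Lemma 3.1.** *Assume (1.5). Let $\varepsilon>0$ satisfy $\psi(\varepsilon)>0$, and put $c=\psi(\varepsilon)/(2\varepsilon)$. Then there is $T\ge t_0$ such that, for all $t\ge T$ and $y\in\Omega$,*

$$\|S(t)y-x^*\|\le(1+k(t))\|y-x^*\|-c\,p(t)\big(\|y-x^*\|-2\varepsilon\big).\tag{3.1}$$

*Proof.* By (1.5), there is $T$ such that

$$d(t):=l(t)\max_{[0,\varepsilon]}\phi+m(t)+h(t)\eta(\|x^*\|)+g(t)\le c\varepsilon p(t),\quad t\ge T.$$

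Let $r=\|y-x^*\|$ and $n=\lfloor r/\varepsilon\rfloor$. Cut the segment $[x^*,y]\subseteq\Omega$ into $n$ pieces of length $\varepsilon$ and one shorter piece, possibly a point. Apply (1.2) to the endpoints of each piece, dropping the nonpositive $\psi$-term for the shorter one. Add these $n+1$ inequalities and (1.1) at $x^*=Sx^*$. By the triangle inequality, for $t\ge T$,

$$\begin{aligned}\|S(t)y-x^*\|&\le(1+k(t))r-n\,p(t)\psi(\varepsilon)+(n+1)d(t)\\&\le(1+k(t))r-(n-1)\,c\varepsilon p(t).\end{aligned}$$

Since $(n-1)\varepsilon>r-2\varepsilon$, this gives (3.1). ∎

**Theorem 3.2.** *Let $\Omega$ be a convex subset of a real normed space, let $x^*$ be a fixed point of $S:\Omega\to\Omega$, and let $S(t)$ be a total asymptotically weakly contractive approximation of $S$. Assume (1.4), (1.5) and*

$$\psi(\varepsilon)>0\ \text{ for arbitrarily small }\varepsilon>0.\tag{3.2}$$

*Then every trajectory of (1.3) converges in norm to $x^*$.*

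*Proof.* Take $\varepsilon$, $c$ and $T$ as in Lemma 3.1, with $T$ so large that $k\le1$ on $[T,\infty)$. Put $\lambda(t)=\|x(t)-x^*\|$. By (1.3), (3.1) and the continuity of $x$, the derivative $x'$ is bounded on compact subintervals of $[T,\infty)$. Thus $x$ and $\lambda$ are locally Lipschitz there.

As $\tau\downarrow0$, equation (1.3) gives

$$x(t+\tau)-x^*=(1-\tau\omega(t))\big(x(t)-x^*\big)+\tau\omega(t)\big(S(t)x(t)-x^*\big)+o(\tau).$$

Take norms and use (3.1). At every $t>T$ where $\lambda$ is differentiable, hence almost everywhere,

$$\lambda'\le\omega\big(\|S(t)x(t)-x^*\|-\lambda\big)\le\omega k\lambda-c\,\omega p\,(\lambda-2\varepsilon).$$

Lemma 2.1 with $\alpha=c\omega p$, $\beta=\omega k$ and $b=2\varepsilon$ yields

$$\lambda(t)\le C\left[2\varepsilon+\lambda(T)\exp\left(-\frac{\psi(\varepsilon)}{2\varepsilon}\int_T^t\omega(s)p(s)\,ds\right)\right],\quad t\ge T,\tag{3.3}$$

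where $C=\exp\int_{t_0}^\infty\omega(s)k(s)\,ds<\infty$ does not depend on $\varepsilon$. By (1.4), $\limsup_{t\to\infty}\lambda(t)\le2C\varepsilon$. By (3.2), $\varepsilon$ can be taken arbitrarily small. ∎

Each strong convergence statement of [1, Section 5] is a special case. Condition (3.2) holds there because $\psi$ is positive on $(0,\infty)$; see Remark 3.3 on this point.

1. Theorems 5.1 and 5.3 are the case $k=l=0$. The first assumes that $\psi$ is increasing, and the second that it is bounded away from zero at infinity. Beyond (3.2), neither property is needed.

2. Theorems 5.4 and 5.5 are the case $l=0$, with the same two alternative assumptions on $\psi$.

3. Theorem 5.7 is the case $k=0$. It also assumes, for certain constants $c_1,c_2$, that $c_1\phi+c_2\le\psi$ at infinity and that the equation $c_1\phi+c_2=\psi$ has at most one root. Both assumptions can be deleted.

4. Corollary 5.8 assumes $k/p\to0$ in place of the integrability of $\omega k$. Write the term $k(t)\|x-y\|$ as $l(t)\phi(\|x-y\|)$ with $l=k$ and $\phi(\xi)=\xi$, and use case 3.

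Theorem 3.2 also covers the case in which $k$ and $l$ are both present, which is only indicated in [1].

**Remark 3.3.** Positivity of $\psi$ on $(0,\infty)$ is a standing assumption of [1, Section 2]. It is not repeated in Theorems 5.3 and 5.5 of [1], but it is a hypothesis of Lemma 2.7 there, from which they are deduced. They cannot hold without some such assumption, because convergence can fail whenever $\psi$ vanishes on an interval $[0,a]$ with $a>0$, as $\psi(\xi)=\max\{\xi-a,0\}$ does.

To see this, let $\Omega=[-a/2,a/2]$, let $P$ be the nearest-point projection of the real line onto $\Omega$, and let $S$ be the identity. For $t\ge1$ put

$$x(t)=\frac a4\sin\ln t,\qquad S(t)y=P\big(y+x'(t)\big).$$

Then (1.1), (1.2), (1.4) and (1.5) hold with $\omega=p=1$, $k=l=m=h=0$ and $g(t)=a/(4t)$. Since $x(t)+x'(t)\in\Omega$, the function $x(t)$ is a trajectory of (1.3), and it has no limit. Thus, among functions $\psi\ge0$ with $\psi(0)=0$, condition (3.2) describes exactly those for which the conclusion of Theorem 3.2 always holds.

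**Remark 3.4.** Theorem 3.2 cannot be deduced from (1.6) alone. For $\psi(\xi)=\xi$ and $\phi(\xi)=\xi^2$, the unbounded function $\lambda(t)=t$, $t\ge1$, satisfies $\lambda'=-\psi(\lambda)+\rho(t)\phi(\lambda)$ with $\rho(t)=(1+t)/t^2\to0$. This is why a proof through (1.6) needs conditions at infinity. Lemma 3.1 dispenses with them by using two hypotheses of [1] that (1.6) does not record: $\Omega$ is convex, and (1.2) holds for all pairs of its points.
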